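# Exact Worst-Case Rates for Greedy Sparse Additive Regression under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well forward greedy methods can predict when the dependence between the covariates is unrestricted. We consider additive models with a fixed number $r$ of relevant variables, second-order Sobolev components, bounded marginal densities, Gaussian noise, and $n\le p\le\exp(n^{1/4})$. We determine the worst-case in-sample mean squared error, up to constants, for stepwise searches that run at most $p^{1-\xi}$ rounds, where $0<\xi\le 1/2$ is fixed. If the search scores fewer than $r$ new variables at a time, the best rate is $\sqrt{\log p/n}$, whatever the score and the final estimator. Scoring $r$ at a time gives $n^{-4/5}+\log p/n$. Now suppose the search scores at most $r-2$ variables at a time and ends with least squares on at most $n/\log^2p$ variables, using one common spline space. Then the best rate is $n^{-4/9}+\sqrt{\log p/n}$ for an additive fit and $\log\log n/\log n$ for a tensor-product fit. These two rates are attained by the regression spline versions of Liu and Chen's additive and generalized forward regression. We also show that the $\sqrt{\log n/n}$ bound stated for the former is incorrect.

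## 1 Introduction

Guarantees for high dimensional regression come in two kinds. *Fast rates* exploit sparsity and, for efficient algorithms, usually require an eigenvalue condition on the design. They are known for penalized additive models [11] and for forward regression [8, 12]. *Slow rates*, of order $\sqrt{\log p/n}$, need no such condition and use only an $\ell_1$ bound on the target [2, 17]. For additive models with second-order Sobolev components, the minimax rate under sparsity is $n^{-4/5}+\log p/n$ [16], and under an $\ell_1$ bound it is the slow rate [23]. Recent minimax theory allows unknown dependent designs whose joint density is bounded above and below [6].

Liu and Chen [14] proposed two greedy methods for the sparse problem, additive forward regression (AFR) and generalized forward regression (GFR). For AFR with splines they state, with a proof sketch, the rate $\sqrt{\log n/n}$ under no design condition. They attribute the gap to $n^{-4/5}$ mainly to their analysis, and note that eigenvalue conditions would close it. They give no rate for GFR. This leads to our question: *without eigenvalue conditions, what are the true rates of these algorithms, and could a cleverer greedy search do better?*

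Existing lower bounds do not settle this. Orthogonal greedy approximation can be slow for a noiseless two-term target [5], and the Lasso can be limited to a slow rate [4]. The closest result is due to Zhang, Wainwright and Jordan [25]. They construct a linear design on which coordinate-separable penalized least squares has local minima with error of order $n^{-1/2}$. Other lower bounds concern preconditioned Lasso programs [9] or greedy trees with non-additive targets [19], or they rely on complexity assumptions and sparse outputs [7, 24]. To our knowledge, none covers arbitrary selection scores together with arbitrary refitting.

Our contributions are the following, under the assumptions of Sections 2 and 3.

(i) We prove an unconditional lower bound of order $\sqrt{\log p/n}$ for all stepwise searches, and show that it is attained. Looking ahead $r-1$ variables gives no better rate than looking ahead one.

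(ii) We show that AFR with regression splines has the exact rate $n^{-4/9}+\sqrt{\log p/n}$. No other stepwise selection rule improves it. The loss comes from giving every selected variable the same spline space.

(iii) We show that GFR with tensor-product splines has the exact rate $\log\log n/\log n$, even though the true model is additive.

| Search (second-order smoothness) | Final fit | Worst-case rate |
|---|---|---|
| $r$ variables at a time | additive splines | at most $n^{-4/5}+\log p/n$ |
| at most $r-1$ at a time | arbitrary | $\sqrt{\log p/n}$ |
| at most $r-2$ at a time | additive splines, common knots (AFR) | $n^{-4/9}+\sqrt{\log p/n}$ |
| at most $r-2$ at a time | tensor splines, common knots (GFR) | $\log\log n/\log n$ |

The upper bounds follow the method of [2]; the new content lies in the lower bounds. They use the classical observation that variables can be useful jointly and useless separately [15]. We hide such variables among exchangeable copies, a device reminiscent of conditional randomization [3].

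Section 2 gives the model and Section 3 defines the algorithms. Section 4 states the results, Sections 5 and 6 prove them, and Section 7 concludes.

## 2 Sparse Additive Regression under Arbitrary Dependence

We observe $n$ independent copies $(X^i,Y^i)$ of
$$Y=m(X)+\epsilon,\qquad X\in[0,1]^p,$$
where $\epsilon\sim N(0,1)$ is independent of $X$. We also write $Y$, $\epsilon$, $m$ and $X_j$ for the corresponding vectors in $\mathbf R^n$.

Fix integers $r,\alpha\ge1$ and a radius $L>0$. The class $\mathcal P$ consists of all models in which each $X_j$ has a density bounded by 12 and
$$m(x)=\sum_{j\in S}m_j(x_j),\qquad |S|\le r,\qquad \|m_j\|_{W^{\alpha,2}[0,1]}\le L .$$
The joint law of $X$ is otherwise arbitrary, and 12 can be replaced by any larger constant. The smoothness assumed in [14] is $\alpha=2$. Throughout, $n$ is sufficiently large and
$$n\le p\le \exp(n^{1/4}).$$
Our loss is $\|\widehat m-m\|_n^2=n^{-1}\sum_i(\widehat m(X^i)-m(X^i))^2$, the criterion used in the simulations of [14]. The $L_2(P_X)$ norm is written $\|\cdot\|$.

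Fix a degree $\nu\ge\alpha$. Let $\mathcal S_d$ be the space of splines of degree $\nu$ on $d$ equal subintervals of $[0,1]$, which has dimension $d+\nu$. We use two standard facts [18]. The B-splines form a nonnegative basis that sums to one, and each is supported on at most $\nu+1$ adjacent subintervals. The $L_2[0,1]$ projection $\Pi_d$ onto $\mathcal S_d$ satisfies
$$\|f-\Pi_df\|_{L_2[0,1]}\le Cd^{-\alpha}\|f\|_{W^{\alpha,2}}. \tag{1}$$

For a set $A$ of variables, let $\mathcal V^+_{A,d}\subseteq\mathbf R^n$ consist of the sample values of the additive splines in $X_A$. Let $\mathcal V^\otimes_{A,d}$ consist of those of the tensor-product splines. Both contain the constants and increase with $A$. For any subspace $\mathcal V$, even a data-dependent one, the least squares fit satisfies
$$\|P_{\mathcal V}Y-m\|_n^2=\|m-P_{\mathcal V}m\|_n^2+\|P_{\mathcal V}\epsilon\|_n^2 . \tag{2}$$

## 3 Stepwise Searches

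Fix $\xi\in(0,1/2]$. A **$q$-stepwise search** runs for at most $T=p^{1-\xi}$ rounds and keeps an ordered list $O$ of *opened* variables.

- In each round it scores every nonempty set $B$ of at most $q$ unopened variables, and opens the set with the highest score. Ties are broken in a fixed order.
- The score of $B$ is an arbitrary measurable function of the round, $O$, $B$, $Y$ and the columns $X_O,X_B$.
- The decision to stop and the final estimate are arbitrary measurable functions of $O$, $Y$ and $X_O$. The estimate is a function of the opened coordinates.

Independent randomization is allowed. The search need not use every variable it opens, so backward steps and re-selection are covered. The case $q=1$ includes forward-backward regression, componentwise boosting, least angle regression, greedy trees and FOCI [1], with any smoother, within the budget of $T$ rounds. Cross-validation is covered by adding up the rounds of all runs.

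The two algorithms of [14] are 1-stepwise searches. Let $P_{j,d}$ be the projection onto $\mathcal V^+_{\{j\},d}$, and let $R$ be the current residual.

- **AFR** adds the variable maximizing $\|P_{j,d}R\|_n^2$ and refits on $\mathcal V^+_{A,d}$. This refit is the limit of backfitting.
- **GFR** adds the variable minimizing the residual sum of squares on $\mathcal V^\otimes_{A\cup\{j\},d}$.

Figure 1 describes a third 1-stepwise search, which ranks candidates by gain per unit cost. Weighting by resolution is also the idea of the multi-resolution group Lasso [22].

```
Input: the data, and the budget B = sqrt(n log p)
  let V = constants, R = Y - P_V Y, spent = 0
  while spent < B
    choose j and d in {1, 2, 4, ...}, d <= B,
        to maximize ||P_{j,d} R||_n^2 / (d + log p)
    enlarge V by the splines S_d in the variable X_j
    let R = Y - P_V Y and spent = spent + d + log p
  end while
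Output: the least squares fit on V
```
Figure 1: THE MULTIRESOLUTION FORWARD REGRESSION (MFR) ALGORITHM

## 4 Theoretical Properties

Define
$$\mathcal R_q=\inf_{\widehat m}\ \sup_{\mathcal P}\ \mathbf E\|\widehat m-m\|_n^2,$$
where the infimum runs over all $q$-stepwise searches. Define $\mathcal R_q^+$ and $\mathcal R_q^\otimes$ in the same way, but require the output to be the least squares fit on $\mathcal V^+_{A,d}$ or $\mathcal V^\otimes_{A,d}$, respectively. Here $A\subseteq O$ and $d$ may be data-driven, subject to
$$|A|\le n/\log^2p,\qquad 1\le d\le n. \tag{3}$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $r,\alpha,L,\nu,\xi$.

**Theorem 1.** *If $1\le q\le r-1$, then*
$$\mathcal R_q\asymp\sqrt{\frac{\log p}{n}},$$
*and MFR attains this rate. The lower bound uses only linear $m$, and it also holds for the loss $\|\widehat m-m\|^2$. If $q\ge r$, then $\mathcal R_q\le\mathcal R_q^+\le C(n^{-2\alpha/(2\alpha+1)}+\log p/n)$.*

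Thus, for a search that cannot score all the relevant variables at once, an $r$-sparse model is as hard as the whole $\ell_1$ ball.

**Theorem 2.** *If $1\le q\le r-2$, then*
$$\mathcal R_q^+\asymp n^{-2\alpha/(4\alpha+1)}+\sqrt{\frac{\log p}{n}} .$$
*AFR attains this rate with $d=\lceil n^{1/(4\alpha+1)}\rceil$ and $k=\lceil\sqrt{n/(d+\log p)}\,\rceil$ steps.*

**Theorem 3.** *If $1\le q\le r-2$, then*
$$\mathcal R_q^\otimes\asymp\frac{\log\log n}{\log n}.$$
*GFR attains this rate with $k=\lfloor\log n/\log\log n\rfloor$ steps and $d=\lceil k^{1/(2\alpha)}\rceil$.*

The exponent in Theorem 2 balances three errors, all of which can occur in a single model. Approximating a hidden signal by $k$ proxies costs $1/k$. A rough component costs $d^{-2\alpha}$. Giving each proxy the resolution needed for the rough component costs $kd/n$.

For $\alpha=2$, $r\ge3$ and polynomial $p\ge n$, no tuning within our definitions gives spline AFR a worst-case in-sample error of order $\sqrt{\log n/n}$. The tuning prescribed in Theorem 1 of [14] fails even on an easy model, and in both norms.

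**Proposition 4.** *Let $p=n$, let the covariates be independent and uniform, and let $m=0$. Run AFR with $d=\lceil n^{1/4}\rceil$ for $k=\lceil\sqrt{n/\log n}\,\rceil$ steps. With probability tending to one,*
$$\|\widehat m-m\|_n^2\ge \frac{c\,n^{-1/4}}{\sqrt{\log n}},\qquad \|\widehat m-m\|^2\ge \frac{c\,n^{-3/8}}{\sqrt{\log n}} .$$

## 5 Proofs of the Upper Bounds

We use a cost-weighted form of the orthogonal greedy bound in [2].

**Lemma 5.** *Let $\mathcal G_\gamma$ be finitely many subspaces of $\mathbf R^n$, determined by the design, with projections $P_\gamma$ and costs $c_\gamma>0$. Suppose an algorithm fits by least squares on increasing subspaces, and its residuals satisfy*
$$\|R_{t-1}\|_n^2-\|R_t\|_n^2\ge c(t)\max_\gamma\|P_\gamma R_{t-1}\|_n^2/c_\gamma$$
*for some $c(t)>0$. Suppose it stops with $\sum_tc(t)\ge B$. Suppose also that its final space lies in a family, determined by the design, of at most $e^D$ spaces of dimension at most $D$, where $D\ge1$.*

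*Let $h=\sum_\gamma h_\gamma$ with $h_\gamma\in\mathcal G_\gamma$ determined by the design, and put $M=\sum_\gamma\sqrt{c_\gamma}\|h_\gamma\|_n$. Then*
$$\mathbf E\big[\|\widehat m-m\|_n^2\mid X\big]\le3\|h-m\|_n^2+8M^2/B+CD/n .$$

**Proof.** Put $a_t=\|R_t\|_n^2-\|Y-h\|_n^2$ and $\rho_t=\max_\gamma\|P_\gamma R_t\|_n/\sqrt{c_\gamma}$. Since $R_t$ is a least squares residual,
$$\|R_t\|_n^2=\langle R_t,Y\rangle_n\le M\rho_t+\tfrac12\|R_t\|_n^2+\tfrac12\|Y-h\|_n^2 .$$
Hence $a_t\le2M\rho_t$. As long as $a_t>0$, this gives $a_t\le a_{t-1}-c(t)a_{t-1}^2/(4M^2)$, and so $1/a_t\ge1/a_{t-1}+c(t)/(4M^2)$. At termination, therefore,
$$\|Y-\widehat m\|_n^2\le\|Y-h\|_n^2+4M^2/B. \tag{4}$$

Let $\mathcal V$ be the final space and $b=\|P_{\mathcal V+\mathbf Rh}\,\epsilon\|_n$. Expand (4) and use
$$2\langle\epsilon,\widehat m-h\rangle_n\le4b^2+\tfrac12\|\widehat m-m\|_n^2+\tfrac12\|h-m\|_n^2 .$$
This yields $\|\widehat m-m\|_n^2\le3\|h-m\|_n^2+8M^2/B+8b^2$. Finally, $nb^2$ is at most the maximum of $e^D$ chi-squared variables with at most $D+1$ degrees of freedom. Its expectation is at most $CD$. ∎

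If the new space contains the old space and $\mathcal G_\gamma$, the squared residual falls by at least $\|P_\gamma R\|_n^2$. So AFR and GFR satisfy the lemma with unit costs, and MFR satisfies it with costs $d+\log p$.

**AFR and GFR.** Take $h=\sum_{j\in S}\Pi_dm_j$. By (1) and the density bound, $\mathbf E\|h-m\|_n^2\le Cd^{-2\alpha}$ and $\mathbf EM^2\le C$. After $k$ steps the risk is at most
$$C\big(d^{-2\alpha}+1/k+D/n\big).$$
For AFR, $D=Ck(d+\log p)$, which gives the upper bound of Theorem 2. For GFR, $D=(d+\nu)^k+k\log p\le n^{1/2+o(1)}$, which gives that of Theorem 3. Both tunings satisfy (3).

**MFR.** Write $m_j$ as $\Pi_1m_j$ plus the increments $(\Pi_{2^l}-\Pi_{2^{l-1}})m_j\in\mathcal S_{2^l}$, and keep the levels with $2^l\le B$. By (1), the term at level $l$ has norm at most $C2^{-\alpha l}$. Since $\alpha\ge1$, Minkowski's inequality gives
$$(\mathbf EM^2)^{1/2}\le C\sum_l\sqrt{2^l+\log p}\;2^{-\alpha l}\le C\sqrt{\log p}.$$
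Also $\mathbf E\|h-m\|_n^2\le CB^{-2\alpha}$.

MFR spends at most $3B$, in at most $B/\log p+1$ steps, and has at most $p^2$ choices per step. We may therefore take $D=CB$. The risk is at most $C(\log p/B+B/n)\le C\sqrt{\log p/n}$.

All three algorithms use at most $\sqrt n\le T$ rounds.

**The case $q\ge r$.** In one round, open the $r$ variables with the best additive fit, using $d=\lceil n^{1/(2\alpha+1)}\rceil$. For $h=\sum_{j\in S}\Pi_dm_j$, inequality (4) holds without its last term. The second half of the proof of Lemma 5 then applies with $D=C(d+\log p)$. ∎

## 6 Proofs of the Lower Bounds

### 6.1 Two designs

Let $W_1,\dots,W_{q+1}$ be independent with density $\phi(w)=2\sin^2(\pi w)$ on $[0,1]$, and let $\overline W$ be their mean. For $z\in[0,1]$ put
$$U_j(z)=\frac{1+W_j-\overline W+z}{3},\qquad j=1,\dots,q+1 .$$
Each $U_j(z)$ lies in $[0,1]$ and has density at most 12. Their sum is $(q+1)(1+z)/3$, so together they reveal $z$ exactly. By symmetry, any $q$ of them have the same law, which we call $G_z$.

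Any $q$ of them reveal little about $z$. Write $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance, and recall that total variation is at most $\mathsf H$. Since $\int((\sqrt\phi)')^2=\pi^2$, we have $\mathsf H^2(\phi,\phi(\cdot+s))\le\pi^2s^2$. For the first $q$ coordinates, shifting $z$ by $s$ is the same as shifting $W_{q+1}$ by $-(q+1)s$. Hence
$$\mathsf H^2(G_z,G_{z+s})\le\pi^2(q+1)^2s^2 . \tag{5}$$

Both designs contain three kinds of variables:

- a *hidden* set $H$ of $q+1$ variables, equal to the $U_j(Z)$ for a latent variable $Z$;
- one independent uniform variable, called $X_0$;
- *decoy blocks* of $q$ variables each, the last of which may be incomplete.

The regression function is
$$m(X)=\frac{3\kappa}{q+1}\sum_{j\in H}X_j+g(X_0)=\kappa(1+Z)+g(X_0),$$
where the constant $\kappa>0$ is small enough that every component has Sobolev norm at most $L$.

**Design I.** Here $g=0$, and $Z$ is uniform on $\{0,\delta\}$ with $\delta^4=c\log p/n$ for a small constant $c$. The decoy blocks are independent of one another and of everything else, with law $(G_0+G_\delta)/2$.

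**Design II.** Here $Z$ has density $\phi$. Given $Z$, the decoy blocks have law $G_Z$ and are independent of one another and of $X_H$. We set
$$g(x)=\kappa K^{-\alpha}\cos(2\pi Kx),\qquad K=3(\nu+1)d_*,$$
where the integer $d_*$ is chosen in Section 6.4.

Design I has $q+1$ relevant variables and Design II has $q+2$. For $q=1$, Design II is close to the compound symmetry design in the simulations of [14], with two of the noise terms made exactly opposite.

### 6.2 A stepwise search misses the hidden set

**Lemma 6.** *For either design and any $q$-stepwise search, there is a labelling of the variables under which no hidden variable is opened, with probability at least $1-Cp^{-\xi/4}$.*

**Proof.** Label the variables uniformly at random. Suppose the search opens a hidden variable, and let $B$ be the first opened set that meets $H$. Since $|B|\le q$, the set $B$ omits some $h\in H$.

Run the search again with $h$ unavailable. The remaining candidates have the same scores as before, so this run makes the same choices up to and including $B$. It therefore suffices to bound, for each $h\in H$, the probability of the event $E_h$ that the run without $h$ opens a variable of $H\setminus\{h\}$.

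Regard $H\setminus\{h\}$ as one more block. There are then $J\ge p/(2q)$ complete blocks. Suppose that under some law $Q$ these blocks are exchangeable, jointly with $Y$ and the other available variables. Because the labels are random, all blocks are equally likely to be touched. At most $qT$ are touched, so
$$Q(E_h)\le qT/J\le Cp^{-\xi}.$$

In Design II the true law has this property, since $Y$ depends on the blocks only through $Z$.

In Design I, let $Q$ make $H\setminus\{h\}$ independent of $Y$, keeping both marginals. For one observation, let $f_0,f_1$ be the densities of $Y$ given the two values of $Z$, and let $g_0,g_1$ be those of the block. The likelihood ratio of the true law to $Q$ is
$$1+\frac{f_1-f_0}{f_1+f_0}\cdot\frac{g_1-g_0}{g_1+g_0}.$$
Under $Q$ the two fractions are independent and centered. Their second moments are at most $\mathsf H^2(f_0,f_1)$ and $\mathsf H^2(g_0,g_1)$, respectively. Each is at most $C\delta^2$, the second by (5).

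For $n$ observations, the likelihood ratio thus has second moment at most $(1+C\delta^4)^n\le p^{\xi/2}$, by the choice of $\delta$. The Cauchy–Schwarz inequality gives $\mathbf P(E_h)\le Cp^{-\xi/4}$.

Sum over $h\in H$. Some fixed labelling does at least as well as the average. ∎

### 6.3 Proof of the lower bound in Theorem 1

**Lemma 7.** *Let $\omega$ be a subvector of $(Y,X)$. Suppose $\mathbf P(|m(X)-u(\omega)|<t)\le3/4$ for every measurable $u$. Then any fitted values computed from $\omega^1,\dots,\omega^n$ satisfy $\|\widehat m-m\|_n^2\ge t^2/8$, with probability at least $1-e^{-n/32}$. Any function of the covariates in $\omega$ has squared $L_2(P_X)$ error at least $t^2/4$.*

**Proof.** The last claim is immediate. For the first, put
$$\beta(\omega)=\sup_{u\in\mathbf Q}\mathbf P(|m(X)-u|<t\mid\omega).$$
The supremum is the same over real $u$, and the hypothesis gives $\mathbf E\beta\le3/4$. Given all the $\omega^i$, the events $\{|m(X^i)-\widehat m(X^i)|<t\}$ are independent, with probabilities at most $\beta(\omega^i)$. The number of these events that occur is therefore stochastically dominated by $\mathrm{Bin}(n,3/4)$. By Hoeffding's inequality it exceeds $7n/8$ with probability at most $e^{-n/32}$. ∎

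In Design I, let $\omega$ consist of $Y$ and all variables outside $H$. The two values of $m(X)$ differ by $\kappa\delta$, and the corresponding laws of $\omega$ are at total variation distance $O(\delta)$. So Lemma 7 applies with $t=\kappa\delta/2$.

When no hidden variable is opened, the output equals that of the run with all of $H$ unavailable. That run depends on the data only through $\omega^1,\dots,\omega^n$. By Lemmas 6 and 7, both losses are at least $c\delta^2\asymp\sqrt{\log p/n}$ with probability tending to one. ∎

### 6.4 Proofs of the lower bounds in Theorems 2 and 3

We work in Design II and prove one lemma for each of the three errors.

**Lemma 8 (proxies).** *Let $A\cap H=\emptyset$. Any fitted values computed from $Y$ and the columns $X_A$ have in-sample error at least $c/(|A|+1)$, with probability at least $1-e^{-n/32}$.*

**Proof.** Let $\omega=(Y,X_0,X_A)$. The set $A$ meets at most $|A|$ blocks, and these are independent given $Z$. Hellinger affinities multiply, so by (5) the laws of $(Z,\omega)$ and $(Z-s,\omega)$ satisfy $\mathsf H^2\le C(|A|+1)s^2$.

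Take $s=c/\sqrt{|A|+1}$, so that their total variation distance is at most $1/2$. For any $u$, the events $\{|Z-u(\omega)|<s/2\}$ and $\{|Z-s-u(\omega)|<s/2\}$ are disjoint, and their probabilities differ by at most $1/2$. The first therefore has probability at most $3/4$. Apply Lemma 7 with $t=\kappa s/2$. ∎

**Lemma 9 (resolution).** *Let $d\le d_*$, and condition on $Z$ and on all columns except $X_0$. Fix a linear space $\mathcal L\subseteq\mathcal S_d^{\,n}$ of dimension at most $c_1n$, for a small constant $c_1$. With probability at least $1-e^{-cn}$, every $(s_1,\dots,s_n)\in\mathcal L$ satisfies*
$$\frac1n\sum_i\big(m(X^i)-s_i(X_0^i)\big)^2\ge cd_*^{-2\alpha}.$$

**Proof.** We use the small-ball method [10]. Put $u=\kappa K^{-\alpha}/2$ and $\tau=1/(2K)$.

Consider the points $x$ such that $|g(x)|\ge u$ and $[x,x+(\nu+1)\tau]$ lies inside one knot interval. They have measure at least $2/3-d(\nu+1)\tau\ge1/2$. At such a point, the $(\nu+1)$-st difference with step $\tau$ annihilates every $s\in\mathcal S_d$ and multiplies $g$ by $(-2)^{\nu+1}$. Hence $|g-s|\ge u$ at one of the points $x,x+\tau,\dots,x+(\nu+1)\tau$. It follows that
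$$\mathbf P\big(|g(X_0)-s(X_0)|\ge u\big)\ge\frac1{2(\nu+2)}\qquad\text{for all } s\in\mathcal S_d. \tag{6}$$

Put $v_i=\kappa(1+Z^i)$, a constant that can be absorbed into $s_i$ when applying (6). As $(s_i)$ ranges over $\mathcal L$, the sets $\{(i,x):|g(x)+v_i-s_i(x)|\ge u\}$ form a class of VC dimension at most $C(\dim\mathcal L+1)$.

For $n$ independent points and a class of VC dimension $V$, empirical frequencies differ from their means by at most $C\sqrt{V/n}+t$ uniformly, with probability at least $1-e^{-2nt^2}$. This is the standard bound [21, Section 8.3] combined with the bounded differences inequality; neither needs identical distributions. Apply it to the points $(i,X_0^i)$, with $c_1$ and $t$ small. By (6), a constant fraction of the errors are at least $u$ in absolute value. ∎

**Lemma 10 (dimension).** *Suppose the $k$ variables in $A$ are independent given $Z$, with conditional densities at most 12. Put $c_0=1/(24(\nu+1))$. Each of the following holds with probability at least $1-e^{-n/8}$.*

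*(a) $\dim\mathcal V^+_{A,d}\ge\min(c_0kd,\,n/4)$.*

*(b) $\dim\mathcal V^\otimes_{A,d}\ge n/4$, provided that $n(c_0d)^{-k}\le1/2$.*

**Proof.** Reveal the observations one at a time. We show that each raises the rank with conditional probability at least $1/2$, in case (a) as long as the rank is below $c_0kd$. The claims then follow from $\mathbf P(\mathrm{Bin}(n,1/2)<n/4)\le e^{-n/8}$.

(a) Let the current rank be $\rho<c_0kd$. Let $\mathcal K\subseteq\mathcal S_d^{\,k}$ consist of the tuples $(f_j)$ whose sum vanishes at the observations revealed so far. It has codimension $\rho$. So for some $j$, its projection $\mathcal K_j$ onto coordinate $j$ has codimension at most $\rho/k$ in $\mathcal S_d$.

Call a knot interval *flat* if every function in $\mathcal K_j$ is constant on it, and let $F$ be the number of flat intervals. At least $F/(\nu+1)$ of them have indices that are congruent modulo $\nu+1$, and no B-spline is active on two of these. For each, choose a B-spline that is nonconstant on it. The chosen B-splines span a space that meets $\mathcal K_j$ only in zero. Hence $F\le(\nu+1)\rho/k<d/24$.

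A real vector space is not a finite union of proper subspaces. So some tuple in $\mathcal K$ has $f_j$ nonconstant on every interval that is not flat. Condition on $Z$ and on the other coordinates of the next observation. The sum of this tuple vanishes at that observation with probability at most $12F/d<1/2$. If it does not vanish, the rank rises.

(b) Some product of B-splines is positive at the new observation and is supported within sup-distance $(\nu+1)/d$ of it. The rank rises unless an earlier observation lies within that distance. This has probability at most $n(24(\nu+1)/d)^k=n(c_0d)^{-k}\le1/2$. ∎

We also need the chi-squared lower tail [13]. If $\mathcal V$ is determined by the design and has dimension $N$, then
$$\mathbf P\big(\|P_{\mathcal V}\epsilon\|_n^2\le N/(2n)\mid X\big)\le e^{-N/16}. \tag{7}$$

**Completing the proofs.** For Theorem 2 take
$$d_*=\lceil n^{1/(4\alpha+1)}\rceil,\qquad k_*=d_*^{2\alpha}.$$
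Then $k_*d_*/n\asymp\sqrt{d_*/n}\asymp1/k_*\asymp n^{-2\alpha/(4\alpha+1)}$. Theorem 1 already gives $\mathcal R_q^+\ge c\sqrt{\log p/n}$, and this is enough if $\log p>c_0d_*/32$. So assume $\log p\le c_0d_*/32$.

For Theorem 3 take
$$d_*=\Big\lceil\Big(\frac{\log n}{\log\log n}\Big)^{1/(2\alpha)}\Big\rceil,\qquad k_*=\Big\lceil\frac{5\alpha\log n}{\log\log n}\Big\rceil .$$

In both cases $k_*\asymp d_*^{2\alpha}$. We show that, with probability tending to one, the least squares error is at least $c/k_*$ *simultaneously* for all pairs $(A,d)$ that satisfy (3) and have $A\cap H=\emptyset$. Together with Lemma 6, this proves both theorems. There are at most $\exp(2n/\log n)$ such pairs, so failure probabilities of size $e^{-cn}$ can be summed over them.

*Case 1: $|A|\le qk_*$.* Lemma 8 gives the claim.

*Case 2: $d\le d_*$.* Let $\mathcal V'$ be the fitting space for $A\setminus\{0\}$, and let $N'=\dim\mathcal V'$. Neither depends on the column $X_0$. Every fitted vector has the form $(s_i(X_0^i))_i$ with $(s_i)$ in a space $\mathcal L$ as follows.

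- For additive fits, $s_i=s+u_i$ with $s\in\mathcal S_d$ and $u\in\mathcal V'$. So $\dim\mathcal L\le N'+d+\nu$.
- For tensor fits, $s_i=\sum_lu_{l,i}B_l$, where the $B_l$ are the B-splines and $u_l\in\mathcal V'$. So $\dim\mathcal L\le(d+\nu)N'$.

If $\dim\mathcal L\le c_1n$, Lemma 9 gives the claim. Otherwise $N'\ge cn$ in the additive case, and $N'\ge cn/d_*\ge cn/\sqrt{\log n}$ in the tensor case. In either case (7) for $\mathcal V'$ can be summed over all pairs. By (2), the error is then at least $c/d_*\ge c/k_*$.

*Case 3: $|A|>qk_*$ and $d>d_*$.* Choose $A'\subseteq A\setminus\{0\}$ consisting of $k_*$ variables from distinct blocks. There are at most $np^{k_*}$ pairs $(A',d)$.

For additive fits, Lemma 10(a) gives $\dim\mathcal V^+_{A',d}\ge c_0k_*d_*$ for all these pairs. The sum of (7) over them is at most
$$np^{k_*}e^{-c_0k_*d_*/16}\le ne^{-c_0k_*d_*/32}\to0 .$$
By (2), the error is at least $c_0k_*d_*/(2n)\ge c/k_*$.

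For tensor fits, $n(c_0d_*)^{-k_*}\le1/2$ for large $n$. Lemma 10(b), (7) and (2) then give an error of at least $1/8$. ∎

Because these bounds are simultaneous, they remain valid when an oracle chooses $d$ and the subset $A$ of opened variables.

### 6.5 Proof of Proposition 4

Apply Lemma 10(a), with $Z$ constant, and then (7) to all $k$-subsets of the variables. There are at most $p^k$ subsets, and $k\log p=o(kd)=o(n)$. So with probability tending to one, $\|\widehat m\|_n^2\ge c_0kd/(2n)$. This is the first bound.

For the second, note that an additive spline $f$ in two of the variables satisfies $\sup|f|^2\le Cd\|f\|^2$. By the matrix Chernoff inequality [20], with probability tending to one, on all these two-variable spaces
$$|\langle f,f'\rangle_n-\langle f,f'\rangle|\le\theta\|f\|\|f'\|,\qquad\theta=C\sqrt{d\log n/n}.$$
Write $\widehat m$ as a constant plus $k$ centered components. These $k+1$ terms are orthogonal in $L_2(P_X)$, so
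$$\|\widehat m\|_n^2\le\big(1+(k+1)\theta\big)\|\widehat m\|^2\le C\sqrt d\,\|\widehat m\|^2 .$$
Therefore $\|\widehat m\|^2\ge ck\sqrt d/n$. ∎

## 7 Conclusions and Discussions

We determined the worst-case rates of spline AFR and GFR under arbitrary dependence, and the best rate available to any stepwise search. The gap between $n^{-4/5}$ and $\sqrt{\log p/n}$ belongs to stepwise search itself, and it closes only when all relevant variables can be scored together. The further loss to $n^{-4/9}$ comes from the common spline space, and MFR removes it. With a tensor-product fit, the proxies that the search is forced to collect reduce the rate to a logarithmic one.

The results have several limits. The lower bounds concern a class of searches and are not computational hardness results; a method that first clusters the correlated variables could handle our designs. Theorem 1 and Lemma 8 allow any smoother, but Theorems 2 and 3 are proved only for regression splines and in-sample loss. We leave open the exact rates for smoothing splines and for the local linear smoothers used in the experiments of [14]. We also leave open the sharp dependence on a growing $r$.
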